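\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hist}{\operatorname{hist}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\one}{\mathbf{1}}

\title{Information Equals Amortized Privacy: The Exact Cost of Pure Differential Privacy in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

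\begin{document}
\maketitle

\begin{abstract}
A query with many coordinates is usually made $\epsilon$-differentially private by dividing the budget among the coordinates or by adding noise calibrated to its sensitivity. We determine what the best mechanism of any kind can achieve. Suppose that each of $N$ individuals holds $K$ attributes, and that an arbitrary task with a continuous loss, numeric or not, is to be solved on the histogram of every attribute. When $K,N\to\infty$ with $\log N=o(K)$, the least budget is $(\IC+o(1))K/N$, where $\IC$ is given by the conditional mutual informations of a single copy of the task. This budget is approached by mechanisms that are exponentially close, in total variation, to randomizing the coordinates independently. For sums, the same principle turns the Gaussian mechanism into a pure private one. Its mean squared error (MSE) for one-way marginals is asymptotically 49 times smaller than that of the Laplace mechanism and 8 times smaller than that of the $K$-norm mechanism. For records in a Euclidean ball, it is optimal among all mechanisms, including the constant. We also find the order of the optimal MSE for every sensitivity profile. It can be smaller than that of every additive noise by a factor of order $\log^2K$.
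\end{abstract}

\begin{IEEEkeywords}
Differential privacy, Information cost, Budget allocation, Sensitivity profile, Gaussian mechanism.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{ure} differential privacy (DP) limits to $e^\epsilon$ the factor by which one individual can change the probability of any outcome \cite{dmns}. When $K$ statistics are computed on the same individuals, it is customary to give each of them a share of $\epsilon$. Muthukrishnan and Kalyani \cite{mk} optimized these shares for a query whose coordinates have sensitivities $\lambda_1,\dots,\lambda_K$. Their independent, non-identical Laplace noise has MSE
\begin{equation}\label{eq:mk}
\frac{2}{\epsilon^2}\Big(\sum_{i=1}^K\lambda_i^{2/3}\Big)^3 .
\end{equation}
They pointed out that the best noise in arbitrary dimension was unknown, and they proposed non-numeric queries as a subject for further study.

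Both issues are instances of one question: \emph{what is the least budget with which any mechanism can answer $K$ questions about the same people?} We answer it, with the exact leading constant, for every continuous task on histograms over a finite alphabet, provided that the number of people is subexponential in $K$.

\subsection{Prior works}

Optimal composition theorems \cite{kov} give the privacy of mechanisms that are run separately. They do not say how much can be saved by designing the mechanisms jointly. Joint designs have mostly used additive noise, such as staircase noise \cite{staircase} and $K$-norm noise \cite{ht}. For linear queries, variants of the latter are within a factor $O(\log^2K)$ of the optimal MSE when the dataset size is unrestricted \cite{bdkt}. For one-way marginals, $K$-norm noise has the optimal order of error \cite{ht,su}, and we know of no earlier mechanism with a smaller leading constant. Projecting the noisy answer helps when the dataset is small \cite{ntz}. Our gains persist for $N\gg K/\epsilon$, where the noise is small compared with the range of the query. Under approximate DP, the optimality of Gaussian noise among additive noises in high dimensions is studied in \cite{wbp}.

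It is known that DP bounds mutual information \cite{mcgregor}. Cuff and Yu \cite{cuffyu} proposed the conditional mutual information of one record as a relaxation of DP, and relations between such notions under Hamming distortion appear in \cite{wyz}. We show that a version for groups of records measures the cost of pure DP exactly once many tasks are solved together. The statement is modelled on the theorem of Braverman and Rao that information equals amortized communication \cite{br}, and its constraints have the form of those of Slepian and Wolf \cite{sw}.

Approximate DP with a sufficiently small $\delta$ can be converted to pure DP by post-processing \cite{purify}. Our conversion instead takes an envelope over datasets, as do the extension theorem of \cite{bcsz} and the inverse sensitivity and robustness-based mechanisms of \cite{ad,hkmn}. The usual analysis of such an envelope loses a factor of two in $\epsilon$ on normalization. We first restrict each dataset to its typical outputs, and then show that the normalizer is $1+o(1)$. The proofs also use Maurey's sampling argument \cite{maurey}, a statistic of the kind used in tracing attacks \cite{trace}, and an inequality for the Wills functional \cite{mcmullen,vitale}.

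\subsection{Motivations}

Additive noise has to hide every record that could be in the dataset, including one that points in the direction of the noise actually drawn. This worst case is what makes the costs $\lambda_i/\sigma_i$ of the coordinates add up, where $\sigma_i$ is the noise level. But a dataset contains only $N$ records. If $\log N$ is small compared with $K$, the noise is very unlikely to be aligned with any of them, and a mechanism that sees the records can treat that event separately. What remains to be paid for is the information that \emph{groups} of records put into a typical output. We prove that nothing else has to be paid for.

\subsection{Outline of our results}

\begin{enumerate}[label=(\roman*)]
\item We define the information cost $\IC(\alpha)$ of a task at loss $\alpha$, and prove that the optimal budget for $K$ copies is $(\IC(\alpha)+o(1))K/N$ (Theorem~\ref{thm:main}).
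\item We give a non-asymptotic pure DP guarantee for a small modification of the non-identical Gaussian mechanism (Theorem~\ref{thm:gauss}).
\item We show that this mechanism has the optimal leading constant for sums of vectors in a Euclidean ball. Its MSE is about $24.7$ times smaller than that of $K$-norm noise (Theorem~\ref{thm:const}).
\item We determine the optimal MSE for every sensitivity profile up to universal constants. The allocation behind \eqref{eq:mk} governs only the $\log N$ most sensitive coordinates (Theorem~\ref{thm:profile}).
\end{enumerate}

\subsection{Basic notations}

Logarithms are natural, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\odot$ is the entrywise product. For a string $x$, we write $x_A$ for its restriction to $A$ and $\hist(x)$ for its empirical distribution. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\KL$. Total variation distance is abbreviated as TV. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

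\subsection{Organization of the paper}

Section~\ref{sec:back} contains the definitions and two basic lemmas. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:gauss} treats Gaussian noise, whose error is analyzed in Section~\ref{sec:util}. Section~\ref{sec:conc} concludes, and three lemmas are proved in the appendix.

\section{Background and information cost}\label{sec:back}

A dataset $\D=(u_{j,i})$ is a table with $N$ rows, called records, and $K$ columns. The number $N$ is public. Let $d(\D,\D')$ be the number of rows in which two datasets differ.

\begin{definition}[\cite{dmns}]
A mechanism $\M$ is $\epsilon$-DP if, for all datasets $\D,\D'$ and all events $\mathcal E$,
\[
\PP\{\M(\D)\in\mathcal E\}\le e^{\epsilon d(\D,\D')}\,\PP\{\M(\D')\in\mathcal E\}.
\]
\end{definition}

\subsection{Tasks and their information cost}

A \emph{task} consists of a finite alphabet $\U$, a compact metric space $\Z$ of answers, and a continuous loss $\ell(\nu,z)\in[0,1]$, where $\nu$ is a distribution on $\U$ and $z\in\Z$. Loss is measured relative to the best answer, so $\min_z\ell(\nu,z)=0$ for every $\nu$. Examples include estimating a mean or a quantile, selecting a popular item, and minimizing an empirical risk.

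In $K$ copies of the task, the entries of $\D$ lie in $\U$ and the mechanism returns $(Z_1,\dots,Z_K)\in\Z^K$. Its loss is
\[
\max_{\D}\ \frac1K\sum_{i=1}^K\E\,\ell\big(\hist(u_{1,i},\dots,u_{N,i}),Z_i\big).
\]
Let $\epsilon^*(K,N,\alpha)$ be the infimum of the $\epsilon$ for which some $\epsilon$-DP mechanism has loss at most $\alpha$.

\begin{definition}[Information cost]
For $m\ge1$ and $\alpha\ge0$, let
\begin{equation}\label{eq:ic}
\IC_m(\alpha)=\sup_{\pi}\,\inf_{W}\,\max_{\emptyset\ne A\subseteq[m]}\frac{m}{|A|}\,I(X_A;Z\mid X_{A^c}).
\end{equation}
Here $\pi$ is a distribution on $\U^m$, $X\sim\pi$, $Z\sim W(\cdot|X)$, and the infimum is over channels $W$ with $\E\,\ell(\hist(X),Z)\le\alpha$. The \emph{information cost} is $\IC(\alpha)=\sup_m\IC_m(\alpha)$.
\end{definition}

This definition involves one copy of the task and no privacy constraint. We have $\IC_m\le m\log|\U|$. Since mutual information is convex in the channel, $\IC_m$ is convex and non-increasing. In particular, it is continuous on $(0,\infty)$.

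Let $\omega(t)$ be the largest change in $\ell$ when $\nu$ moves by at most $t$ in TV. Let
\[
\tau_m=\sup_\nu\,\E\max_z|\ell(\nu,z)-\ell(\hat\nu_m,z)|,
\]
where $\hat\nu_m$ is the empirical distribution of $m$ independent samples from $\nu$. By uniform continuity, $\omega(t)\to0$ as $t\to0$ and $\tau_m\to0$ as $m\to\infty$.

\subsection{From privacy to information and back}

The first lemma is standard; see \cite{mcgregor}.

\begin{lemma}\label{lem:info}
Let a random dataset $\D(V,B)$ be such that changing $V$ alters at most $r$ rows. If $Z$ is the output of an $\epsilon$-DP mechanism on it, then $I(V;Z\mid B)\le\epsilon r$.
\end{lemma}
\begin{proof}
Fix a value $v_0$. The information is at most the expected relative entropy of $\M(\D(V,B))$ with respect to $\M(\D(v_0,B))$, and their likelihood ratio is at most $e^{\epsilon r}$.
\end{proof}

Both of our constructions use the second lemma.

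\begin{lemma}\label{lem:env}
Let $p(\cdot|\D)$ be probability densities with respect to a common measure, and let $0<\beta\le1/2$. For every $\D$, let $\T(\D)$ be a set of probability at least $1-\beta$ under $p(\cdot|\D)$. Suppose that the functions
\begin{equation}\label{eq:env}
F(z|\D)=\sup_{\D'}\,e^{-\epsilon_0d(\D,\D')}\,p(z|\D')\,\one\{z\in\T(\D')\}
\end{equation}
are measurable and have integrals at most $1+\beta$. Then the mechanism with density proportional to $F(\cdot|\D)$ is $(\epsilon_0+3\beta)$-DP, and it is within $2\beta$ of $p(\cdot|\D)$ in TV for every $\D$.
\end{lemma}
\begin{proof}
By the triangle inequality, changing one row changes $F$ by a factor of at most $e^{\epsilon_0}$. Taking $\D'=\D$ shows that the integral is at least $1-\beta$. Hence two normalizers differ by a factor of at most $(1+\beta)/(1-\beta)\le e^{3\beta}$. Both $p(\cdot|\D)$ and the normalized $F(\cdot|\D)$ dominate $p(\cdot|\D)\one_{\T(\D)}/(1+\beta)$, whose mass is at least $1-2\beta$.
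\end{proof}

\section{The optimal privacy budget}\label{sec:main}

\begin{theorem}\label{thm:main}
For every task and every $\alpha>0$, the information cost is finite, and
\[
\frac NK\,\epsilon^*(K,N,\alpha)\longrightarrow\IC(\alpha)
\]
whenever $K,N\to\infty$ with $\log N=o(K)$. Moreover, for every $m$,
\begin{equation}\label{eq:sandwich}
\IC(\alpha+\tau_m)\le\IC_m(\alpha)\le\IC(\alpha).
\end{equation}
\end{theorem}

Thus, if $\epsilon$ is fixed and $\IC(\alpha)>0$, loss $\alpha$ becomes attainable at a sharp threshold of $\IC(\alpha)K/\epsilon$ individuals. The bounds \eqref{eq:sandwich} approximate the constant from both sides by problems of fixed size.

\begin{remark}
A finite list of different tasks, with weighted losses, is itself a task over the product alphabet. The theorem therefore also covers queries whose coordinates are of several kinds, in fixed rational proportions.
\end{remark}

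\subsection{A lower bound for all mechanisms}

\begin{proposition}\label{prop:conv}
If $N\ge m$ and an $\epsilon$-DP mechanism has loss at most $\alpha$, then $\epsilon N/K\ge\IC_m(\alpha+\omega(m/N))$.
\end{proposition}
\begin{proof}
Fix $\pi$ on $\U^m$. Let $\mathbf X$ be an $m\times K$ table with independent columns $X^1,\dots,X^K\sim\pi$. Repeat each row $\lfloor N/m\rfloor$ times, and add fewer than $m$ fixed rows to obtain a dataset. Let $\mathbf Z$ be the output on this dataset, and define
\[
W(\cdot|x)=\frac1K\sum_{i}\PP\{Z_i\in\cdot\mid X^i=x\}.
\]
The histogram of column $i$ is within $m/N$ of $\hist(X^i)$ in TV. So $W$ has loss at most $\alpha+\omega(m/N)$ under $\pi$.

For $A\subseteq[m]$, Lemma~\ref{lem:info} gives
\begin{align*}
\frac{\epsilon N|A|}{m}&\ge H(\mathbf X_A|\mathbf X_{A^c})-H(\mathbf X_A|\mathbf X_{A^c},\mathbf Z)\\
&\ge\sum_i\big[H(X^i_A|X^i_{A^c})-H(X^i_A|X^i_{A^c},Z_i)\big]\\
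&\ge K\,I(X_A;Z\mid X_{A^c}),
\end{align*}
where $X\sim\pi$ and $Z\sim W(\cdot|X)$. The second step uses the independence of the columns and the subadditivity of entropy. The third uses convexity in the channel. Since $A$ and $\pi$ are arbitrary, the claim follows.
\end{proof}

\subsection{A mechanism that attains the bound}

\begin{proposition}\label{prop:ach}
Fix a task, $m\ge1$, $\alpha>0$ and $\eta\in(0,1)$. There is a $c>0$ such that, for all large $K$ and all $N\le e^{cK}$, some mechanism has loss at most $\alpha+\tau_m+3\eta$ and is $\epsilon$-DP with
\[
\epsilon=(\IC_m(\alpha)+5\eta)K/N .
\]
On every dataset, its output is within $2e^{-cK}$ in TV of a vector with independent coordinates.
\end{proposition}

We first describe the independent mechanism and state two of its properties.

\subsubsection{The independent mechanism}
Put $I_0=\IC_m(\alpha)+\eta$. Choose a finite set $\Z_0\subseteq\Z$ such that rounding to $\Z_0$ adds at most $\eta$ to the loss. For each $\pi$ on $\U^m$, take a feasible channel in \eqref{eq:ic} of value at most $I_0$. Round its output to $\Z_0$, and with probability $\eta$ replace the result by a uniform element of $\Z_0$. The resulting channel $W_\pi$ has loss at most $\alpha+2\eta$, and its entries are at least $\gamma=\eta/|\Z_0|$.

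Let $W_{\pi,A}(\cdot|x_{A^c})$ be the law of its output given $X_{A^c}=x_{A^c}$, taken to be uniform if this event has probability zero. These entries are also at least $\gamma$. By data processing,
\begin{equation}\label{eq:kl}
\E_{X\sim\pi}\KL\big(W_\pi(\cdot|X)\,\|\,W_{\pi,A}(\cdot|X_{A^c})\big)\le I_0|A|/m .
\end{equation}

For a tuple $R=(j_1,\dots,j_m)\in[N]^m$, let $x_{R,i}=(u_{j_1,i},\dots,u_{j_m,i})$. Let $\pi_R$ be the empirical distribution of the $K$ strings $x_{R,1},\dots,x_{R,K}$. With $R$ uniform on $[N]^m$, define
\begin{gather*}
w_{R,i}=W_{\pi_R}(\cdot|x_{R,i}),\qquad p_i=\E_R\,w_{R,i},\\
p(z|\D)=\prod_{i=1}^Kp_i(z_i).
\end{gather*}
Note that $w_{R,i}$ depends only on the rows listed in $R$. For each $R$, the choice of $W_{\pi_R}$ gives
\[
\frac1K\sum_i\sum_{y\in\Z_0}w_{R,i}(y)\,\ell(\hist(x_{R,i}),y)\le\alpha+2\eta .
\]
For random $R$, the string $x_{R,i}$ consists of $m$ independent samples from column $i$. Hence $p$ has loss at most $\alpha+2\eta+\tau_m$.

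\subsubsection{Changing many rows}
An \emph{atom} of $\D$ is a family of $K$ distributions of the form
\[
\big(W_{\pi,A}(\cdot\,|\,(u_{j_k,i})_{k\notin A})\big)_{i\in[K]},
\]
where the entries of $\pi$ are multiples of $1/K$, $A\subseteq[m]$, and $j_k\in[N]$ for $k\notin A$. Given an integer $T$, let $\Q(\D)$ be the set of product distributions $q=\prod_iq_i$ for which $(q_i)_i$ is an average of $T$ atoms, repetitions allowed. Then
\begin{equation}\label{eq:list}
|\Q(\D)|\le Q:=\big((K+1)^{|\U|^m}(N+1)^m\big)^T .
\end{equation}
This short list contains an approximation to the output distribution of every other dataset.

\begin{lemma}\label{lem:far}
If $d(\D,\D')=tN$, then some $q\in\Q(\D)\cap\Q(\D')$ satisfies
\[
\KL\big(p(\cdot|\D')\,\|\,q\big)\le K\big(I_0t+1/(\gamma^2T)\big).
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\subsubsection{Changing few rows}
The following statistic measures how strongly an output points to row $j$:
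\begin{gather*}
\psi_{j,i}=\frac1m\sum_{k=1}^m\E[w_{R,i}\mid j_k=j],\\
S_j(z|\D)=\sum_{i=1}^K\Big(\frac{\psi_{j,i}(z_i)}{p_i(z_i)}-1\Big).
\end{gather*}
Let $S(z|\D)=\max_j|S_j(z|\D)|$.

\begin{lemma}\label{lem:near}
If $d(\D,\D')=tN$, then for every $z$ the quantity $\log[p(z|\D')/p(z|\D)]$ is at most $mtK/\gamma$. It is also at most
\[
mt\big(S(z|\D)+S(z|\D')\big)+2m^2t^2K/\gamma^2 .
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}]
Set $\epsilon_0=(I_0+3\eta)K/N$ and
\[
\xi=\frac\eta m,\quad t_0=\min\Big\{\frac{\eta\gamma^2}{2m^2},\frac{\xi^2\gamma^3}{m}\Big\},\quad T=\Big\lceil\frac1{\gamma^2\eta t_0}\Big\rceil .
\]
The last three numbers do not depend on $K$ or $N$. Let $\T(\D)$ consist of the $z\in\Z_0^K$ such that $S(z|\D)\le\xi K$ and, for all $q\in\Q(\D)$,
\begin{equation}\label{eq:typ}
\log\frac{p(z|\D)}{q(z)}\le\KL\big(p(\cdot|\D)\,\|\,q\big)+\eta t_0K .
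\end{equation}
Under $p(\cdot|\D)$, the summands of $S_j$ are independent and centred, and each lies in an interval of length $1/\gamma$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoef}
\PP\{S(z|\D)>\xi K\}\le2Ne^{-2\xi^2\gamma^2K}.
\end{equation}
The left side of \eqref{eq:typ} is a sum of independent terms of absolute value at most $\log(1/\gamma)$. So \eqref{eq:typ} fails for some $q$ with probability at most
\begin{equation}\label{eq:hoef2}
Q\exp\big(-\eta^2t_0^2K/(2\log^2\gamma)\big).
\end{equation}

We now bound the term of \eqref{eq:env} that comes from a dataset $\D'$ with $d(\D,\D')=tN$ and $z\in\T(\D')$. There are three cases.

\emph{Case 1: $t\le t_0$ and $S(z|\D)\le\xi K$.} The second bound of Lemma~\ref{lem:near} is at most $3\eta tK\le\epsilon_0tN$. The term is therefore at most $p(z|\D)$.

\emph{Case 2: $t\le t_0$ and $S(z|\D)>\xi K$.} By the first bound of Lemma~\ref{lem:near}, the term is at most $e^{\xi^2\gamma^2K}p(z|\D)$.

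\emph{Case 3: $t>t_0$.} Take $q$ from Lemma~\ref{lem:far}. Since $q\in\Q(\D')$, condition \eqref{eq:typ} for $\D'$ gives
\[
\log\frac{p(z|\D')}{q(z)}\le K(I_0t+2\eta t_0)\le\epsilon_0tN-\eta t_0K .
\]
The term is at most $e^{-\eta t_0K}q(z)$, and $q$ also belongs to $\Q(\D)$.

Combining the three cases,
\begin{align*}
F(z|\D)\le{}&p(z|\D)\big(1+e^{\xi^2\gamma^2K}\one\{S(z|\D)>\xi K\}\big)\\
&+e^{-\eta t_0K}\sum_{q\in\Q(\D)}q(z).
\end{align*}
Summing over $z$ and using \eqref{eq:hoef}, we obtain
\begin{equation}\label{eq:mass}
\sum_zF(z|\D)\le1+2Ne^{-\xi^2\gamma^2K}+Qe^{-\eta t_0K}.
\end{equation}
If $N\le e^{cK}$, then $\log Q\le cmTK+O(\log K)$ by \eqref{eq:list}. Hence, for a small $c$ and all large $K$, the bounds \eqref{eq:hoef}--\eqref{eq:mass} show that Lemma~\ref{lem:env} applies with $\beta=e^{-cK}\le1/N$. For large $K$, the additional budget $3\beta$ is at most $\eta K/N$, and the additional loss $2\beta$ is at most $\eta$.
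\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:conv} and the continuity of $\IC_m$ give $\liminf N\epsilon^*/K\ge\IC_m(\alpha)$ for every $m$. So the lower limit is at least $\IC(\alpha)$.

Apply this lower bound, with $m'$ in place of $m$ and with $N=K$, to the mechanisms of Proposition~\ref{prop:ach}. It gives
\[
\IC_{m'}(\alpha+\tau_m+3\eta)\le\IC_m(\alpha)+5\eta .
\]
Letting $\eta\to0$ and taking the supremum over $m'$ proves \eqref{eq:sandwich}. As $\tau_m\to0$, the function $\IC$ is finite on $(0,\infty)$. It is convex, and so it is continuous there.

Finally, let $0<\eta<\min\{1,\alpha/4\}$ and choose $m$ with $\tau_m\le\eta$. Proposition~\ref{prop:ach}, applied at loss $\alpha-4\eta$, gives $\limsup N\epsilon^*/K\le\IC(\alpha-4\eta)+5\eta$. Let $\eta\to0$.
\end{proof}

\section{Gaussian noise for pure differential privacy}\label{sec:gauss}

For sums, the construction can be made explicit, with no restriction on how much the coordinates differ. Let the records be $u_1,\dots,u_N\in\R^K$, and let $f(\D)=\sum_ju_j$. Partition the coordinates into groups, and let $\lambda_i>0$ and $\sigma_i>0$ be constant on each group. Assume that every record is clipped so that
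\begin{equation}\label{eq:clip}
\sum_{i\in G}u_{j,i}^2\le\frac14\sum_{i\in G}\lambda_i^2\quad\text{for every group }G.
\end{equation}
With singleton groups, this says $|u_{j,i}|\le\lambda_i/2$, so that $f$ has sensitivity profile $\lambda$ in the sense of \cite{mk}. With one group, it is ordinary Euclidean clipping.

\begin{theorem}\label{thm:gauss}
Let $0<\beta\le1/2$, and put
\[
\vartheta=\sup_{r>0}\frac1{2r}\sum_{i=1}^K\log\Big(1+\frac{r^2\lambda_i^2}{4\sigma_i^2}\Big),\qquad\mu^2=\sum_{i=1}^K\frac{\lambda_i^2}{\sigma_i^2}.
\]
There is a mechanism that is within $2\beta$ in TV of $\mathcal N(f(\D),\operatorname{diag}(\sigma_i^2))$ on every dataset and is $\epsilon$-DP with
\begin{equation}\label{eq:gauss}
\epsilon=\vartheta+4\mu\sqrt{\log(2N/\beta)}+3\beta .
\end{equation}
\end{theorem}

The first term in \eqref{eq:gauss} is the capacity of the Gaussian channel available to $r$ individuals, divided by $r$. The second has the order of the usual budget of the Gaussian mechanism under approximate DP with $\delta=\beta/N$.

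We use two known inequalities for a standard Gaussian vector $g$. For a nonzero vector $b$ with non-negative entries and $x>0$, \cite[Lemma~1]{lm} gives
\begin{equation}\label{eq:lm}
\PP\Big\{\sum_ib_i(1-g_i^2)\ge2\|b\|\sqrt x\Big\}\le e^{-x}.
\end{equation}
For a finite set $\mathcal V\subset\R^K$, we have \cite{mcmullen,vitale}
\begin{equation}\label{eq:wills}
\E\max_{v\in\mathcal V}e^{\langle g,v\rangle-\|v\|^2/2}\le\exp\Big(\E\max_{v\in\mathcal V}\langle g,v\rangle\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Divide coordinate $i$ by $\sigma_i$, so that the noise is standard. Put $a_i=\lambda_i/(2\sigma_i)$ and $a=\mu/2$. Every rescaled record has norm at most $a$. Set
\[
\Lambda=\log\frac{2N}{\beta},\quad s=2a\sqrt\Lambda,\quad r_0=\frac s{a^2},\quad\epsilon_0=\vartheta+4s .
\]
Let $v_{r,i}=1+r^2a_i^2$ and $b_{r,i}=1-1/v_{r,i}$. Let $\phi_r$ be the centred Gaussian density with independent coordinates of variances $v_{r,i}$.

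Write $g=z-f(\D)$, so that $p(z|\D)=\phi_0(g)$. Define $\T(\D)$ by the conditions
\begin{align}
\sum_i g_iu_{j,i}/v_{r,i}&<s&&(j\in[N],\ r\in\{0\}\cup[N]),\label{eq:g1}\\
\tfrac12\sum_ib_{r,i}(1-g_i^2)&<rs&&(r\in[N]).\label{eq:g2}
\end{align}
The left side of \eqref{eq:g1} is Gaussian with variance at most $a^2$, so each such condition fails with probability at most $e^{-2\Lambda}$. Since $b_{r,i}\le ra_i/2$, inequality \eqref{eq:lm} gives the same bound for \eqref{eq:g2}. The total is at most $3N^2e^{-2\Lambda}\le\beta$. The sets $\T(\D)$ are open, so the envelope \eqref{eq:env} is lower semicontinuous and hence measurable.

Let $\D'$ differ from $\D$ on a set $J$ of $r$ rows, and let $z\in\T(\D')$. Put $g'=z-f(\D')$, $w_J=\sum_{j\in J}u_j$ and $w'=\sum_{j\in J}u_j'$. Then
\[
y:=g'+w'=g+w_J .
\]

\emph{Case 1: $r\le r_0$.} Condition \eqref{eq:g1} for $\D'$, with index $0$, gives
\[
\log\frac{\phi_0(g')}{\phi_0(y)}=\langle g',w'\rangle+\frac{\|w'\|^2}2\le rs+\frac{r^2a^2}2\le\frac{3rs}2 .
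\]
Also, $\log[\phi_0(y)/\phi_0(g)]\le r\max_j\langle g,-u_j\rangle$. Therefore
\begin{align*}
e^{-\epsilon_0r}\phi_0(g')&\le\phi_0(g)\max_je^{r(\langle g,-u_j\rangle-s)}\\
&\le\phi_0(g)\Big(1+\sum_je^{r_0(\langle g,-u_j\rangle-s)}\Big).
\end{align*}
The last function does not depend on $\D'$. Its integral is at most $1+Ne^{r_0^2a^2/2-r_0s}=1+Ne^{-2\Lambda}$.

\emph{Case 2: $r>r_0$.} Expanding the squares gives
\[
\log\frac{\phi_0(g')}{\phi_r(y)}=\sum_i\Big[\frac{\log v_{r,i}-b_{r,i}g_i'^2}2+\frac{w_i'^2+2g_i'w_i'}{2v_{r,i}}\Big].
\]
By \eqref{eq:clip} and the triangle inequality within each group, $\sum_iw_i'^2/v_{r,i}\le\sum_ib_{r,i}$. Together with \eqref{eq:g1} and \eqref{eq:g2} for $\D'$, this bounds the sum by $r\vartheta+2rs$. Hence
\[
e^{-\epsilon_0r}\phi_0(g')\le e^{-2rs}\max_{|J|=r}\phi_r(g+w_J),
\]
and the right side depends on $\D'$ only through $r$. Divide coordinate $i$ by $\sqrt{v_{r,i}}$ and apply \eqref{eq:wills} to the images of the vectors $-w_J$. The expected maximum of $N$ centred Gaussians of variance at most $a^2$ is at most $a\sqrt{2\log N}\le s$. Thus
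\[
\int\max_{|J|=r}\phi_r(g+w_J)\,\mathrm dg\le e^{rs}.
\]
All $r>r_0$ together contribute at most $Ne^{-r_0s}=Ne^{-4\Lambda}$ to the integral of the envelope.

The envelope thus has integral at most $1+2Ne^{-2\Lambda}\le1+\beta$. Lemma~\ref{lem:env} completes the proof.
\end{proof}

\section{Analysis and utility}\label{sec:util}

Let $\MSE^*$ be the infimum of $\sup_\D\E\|\M(\D)-f(\D)\|^2$ over all $\epsilon$-DP mechanisms. For upper bounds, we use Theorem~\ref{thm:gauss} with $\beta=N^{-2}$ and project the output onto the convex set of possible sums. That set has diameter $N\|\lambda\|$, so the resulting MSE is at most
\begin{equation}\label{eq:mse}
\|\sigma\|^2+2\|\lambda\|^2 .
\end{equation}

For lower bounds, we use the following fact. Let $V$ be a vector of independent uniform signs, independent of $B$, and let $\hat V_i=\E[V_i|Z,B]$. Subadditivity of entropy and the power series of the binary entropy give
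\begin{equation}\label{eq:sign}
I(V;Z|B)\ge\sum_i\E\,\chi(\hat V_i^2),\quad\chi(x)=\sum_{k\ge1}\frac{x^k}{2k(2k-1)} .
\end{equation}
The function $\chi$ is convex and increasing on $[0,1]$. It satisfies $\chi(x)\ge x/2$ and $\chi(1/2)>0.276$.

\subsection{Sharp constants for equal sensitivities}

Define
\[
\kappa=\max_{y>0}\frac{\log(1+y^2)}{2y}=0.4023\ldots
\]

\begin{theorem}\label{thm:const}
Fix $\epsilon,\lambda_0>0$. Let $K\to\infty$ with $N/K\to\infty$ and $\log N=o(K)$.
\begin{enumerate}[label=(\alph*)]
\item If the records lie in the Euclidean ball of radius $\lambda_0\sqrt K/2$, then
\[
\MSE^*=\big(\kappa^2/4+o(1)\big)K^3\lambda_0^2/\epsilon^2 .
\]
\item If they lie in $[-\lambda_0/2,\lambda_0/2]^K$, the same expression is an upper bound, and $\MSE^*\ge(0.019-o(1))K^3\lambda_0^2/\epsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta>0$ and take $\sigma_i=(1+\eta)\kappa K\lambda_0/(2\epsilon)$. Then $\vartheta=\epsilon/(1+\eta)$ and $\mu=O(K^{-1/2})$, so the other terms of \eqref{eq:gauss} tend to zero. The upper bounds follow from \eqref{eq:mse}.

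Conversely, suppose that along a subsequence the MSE is at most $K\sigma_0^2$, where $\sigma_0=\kappa'K\lambda_0/(2\epsilon)$ and $\kappa'>0$ is fixed. Fix $y>0$ and an integer $n$, and put $r=\lceil2y\sigma_0/\lambda_0\rceil$. Let $V^1,\dots,V^n$ be independent and uniform on the ball in case (a), and on the vertices of the cube in case (b). Form a dataset from $r$ copies of each, and set the other rows to zero. This is possible for large $K$ because $N/K\to\infty$.

The coordinates of $U^k=rV^k$ have variance $v=(y^2+o(1))\sigma_0^2$. Let $E=Z-f(\D)$ be the error. The $U^k$ are orthogonal in $L^2$, so Bessel's inequality gives an index $k$ with
\[
|\E\langle E,U^k\rangle|\le K\sigma_0\sqrt{v/n}.
\]
Let $B=(V^l)_{l\ne k}$. Then $U^k+E$ is a function of $(Z,B)$. With $\theta=v/(v+\sigma_0^2)$, the inequality $2xx'\le x^2+x'^2$ gives
\begin{align*}
\frac{\E\|U^k-\theta(U^k+E)\|^2}{Kv}&\le(1+n^{-1/2})\frac{(1-\theta)^2v+\theta^2\sigma_0^2}{v}\\
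&=\frac{1+n^{-1/2}}{1+y^2}+o(1)=:\rho .
\end{align*}
On the other hand, Lemma~\ref{lem:info} gives
\[
I(V^k;Z|B)\le\epsilon r=(\kappa'y+o(1))K .
\]

In case (a), the volume of the ball shows that $U^k$ has differential entropy $\frac K2\log(2\pi ev)-O(\log K)$. Its entropy given $(Z,B)$ is at most $\frac K2\log(2\pi ev\rho)$. So the information is at least $\frac K2\log(1/\rho)-O(\log K)$. Letting $K\to\infty$ and then $n\to\infty$ gives $\kappa'y\ge\frac12\log(1+y^2)$. As $y$ is arbitrary, $\kappa'\ge\kappa$.

In case (b), take $y=1$ and $n\ge2$. By \eqref{eq:sign} and Jensen's inequality, the information is at least $K\chi(1-\rho)$. In the same limit, $\kappa'\ge\chi(1/2)$, and so $\kappa'^2/4>0.019$.
\end{proof}

Table~\ref{tab:const} compares these constants with those of the standard mechanisms. In both cases the $\ell_1$-sensitivity is $K\lambda_0$, which gives the Laplace entries. The $K$-norm noise is a uniform point of the sensitivity body multiplied by an independent Gamma variable of second moment $(K+1)(K+2)/\epsilon^2$ \cite{ht}, which gives the second row.

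\begin{table}[h]
\caption{Limiting MSE in units of $K^3\lambda_0^2/\epsilon^2$ under $\epsilon$-DP.}
\label{tab:const}
\centering
\begin{tabular}{lcc}
\toprule
&Cube&Euclidean ball\\
\midrule
Laplace \cite{dmns,mk}&$2$&$2$\\
$K$-norm \cite{ht,su}&$1/3$&$1$\\
Theorem~\ref{thm:gauss}&$0.0405$&$0.0405$\\
Lower bound for all mechanisms&$0.019$&$0.0405$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimal error for every sensitivity profile}

The Laplace mechanism is charged for the sum of the ratios $\lambda_i/\sigma_i$. In $\vartheta$, coordinates with very different ratios are expensive at different group sizes $r$, so their costs do not add up. This changes the order of the optimal error.

\begin{theorem}\label{thm:profile}
Let $|u_{j,i}|\le\lambda_i/2$, where $\lambda_1\ge\dots\ge\lambda_K>0$. Let $0<\epsilon\le1/4$, $N\ge\max\{K/\epsilon,1/\epsilon^2\}$ and $L=\lceil\log N\rceil$. Then, with all sums restricted to $i\in[K]$,
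\[
\MSE^*\asymp\frac1{\epsilon^2}\Big[\Big(\sum_{i\le L}\lambda_i^{2/3}\Big)^3+\sum_{i>L}i^2\lambda_i^2\Big].
\]
In contrast, every $\epsilon$-DP mechanism that adds data-independent noise to $f$ has MSE at least a universal constant times \eqref{eq:mk}.
\end{theorem}

For example, let $\lambda_i=i^{-3/2}$, let $\epsilon$ be fixed, and let $N\ge K/\epsilon$ be polynomial in $K$. The optimal MSE then has order $\log K$, whereas additive noise needs order $\log^3K$.

The proof uses the following lemma.

\begin{lemma}\label{lem:orth}
Let $E$ be a random vector in $\R^n$, and let $h\in(0,\infty)^n$. Suppose that, for all $s\in\{\pm1\}^n$ and all Borel sets $A$,
\[
\PP\{E\in A\}\le e^{1/4}\,\PP\{E\in A+s\odot h\}+2^{-n}/10 .
\]
Then $\E\|E\|^2\ge\frac9{64}\big(\sum_ih_i^{2/3}\big)^3$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Upper bound.} Release the coordinates $i\le L$ by the Laplace mechanism of \cite{mk} with budget $\epsilon/2$. For $i>L$, apply Theorem~\ref{thm:gauss} with $\sigma_i=36\,i\lambda_i/\epsilon$ and $\beta=N^{-2}$. Since $\int_0^\infty\log(1+y^2/x^2)\,\mathrm dx=\pi y$, we have $\vartheta\le\pi\epsilon/144$. Also, $\mu\le\epsilon/(36\sqrt L)$, $\log(2N/\beta)\le4L$ and $3\beta\le\epsilon/4$. So the budget \eqref{eq:gauss} is at most $\epsilon/2$. The bound follows from \eqref{eq:mk} and \eqref{eq:mse}.

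\emph{First lower bound.} We apply the packing idea of \cite{ht} at all scales together. Let $G_0=\{1\}$, and let $G_k=\{i:2^{k-1}<i\le2^k\}$ for $2\le2^k\le K$. Put
\[
r_k=\lfloor|G_k|/(4\epsilon)\rfloor\ge|G_k|/(8\epsilon),
\]
so that $\sum_kr_k\le N$. Draw independent uniform signs $V_i$. For each $k$, let $r_k$ rows have entries $V_i\lambda_i/2$ on $G_k$ and zeros elsewhere. The other rows are zero.

By Lemma~\ref{lem:info}, the information about the signs in $G_k$, given the other signs, is at most $|G_k|/4$. So \eqref{eq:sign} gives $\sum_{i\in G_k}(1-\E\hat V_i^2)\ge|G_k|/2$. The expected squared error on $G_k$ is therefore at least $r_k^2\lambda_{2^k}^2|G_k|/8$. Summing over $k$ and using the monotonicity of $\lambda$,
\begin{equation}\label{eq:lb1}
\epsilon^2\,\MSE^*\gtrsim\sum_k8^k\lambda_{2^k}^2\gtrsim\sum_{i=1}^Ki^2\lambda_i^2 .
\end{equation}

\emph{Second lower bound.} Let $n=\min\{K,\lfloor(\log N)/5\rfloor\}$ and $r=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. Suppose that $n\ge1$. We use only the first $n$ coordinates and set the others to zero.

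For each $s\in\{\pm1\}^n$, reserve $10\cdot2^nr$ rows. This needs at most $2.5\cdot4^n\sqrt N\le e^{5n/2}\sqrt N\le N$ rows. Draw independent uniform integers $n_s\in[10\cdot2^n]$. Put $s\odot\lambda/2$ in the first $rn_s$ rows reserved for $s$, and put zeros in all other rows.

Decreasing $n_s$ by one changes $r$ rows and subtracts $s\odot h$ from the sum, where $h=r\lambda/2$. It preserves the probability of the dataset unless $n_s=1$, an event of probability $2^{-n}/10$. So the error $E=Z-f(\D)$ satisfies the hypothesis of Lemma~\ref{lem:orth}, and
\begin{equation}\label{eq:lb2}
\epsilon^2\,\MSE^*\gtrsim\Big(\sum_{i\le n}\lambda_i^{2/3}\Big)^3 .
\end{equation}
This is trivially true for $n=0$ as well.

If $n<K$, then $L\le5(n+1)$, and H\"older's inequality gives
\[
\Big(\sum_{n<i\le L}\lambda_i^{2/3}\Big)^3\le\Big(\sum_{n<i\le L}\frac1i\Big)^2\sum_ii^2\lambda_i^2\le25\sum_ii^2\lambda_i^2 .
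\]
Thus \eqref{eq:lb1} and \eqref{eq:lb2} prove the lower bound.

\emph{Additive noise.} Compare the zero dataset with one that has $r$ rows equal to $-s\odot\lambda/2$. This shows that any $\epsilon$-DP additive noise satisfies the hypothesis of Lemma~\ref{lem:orth} with $n=K$ and $h=r\lambda/2$.
\end{proof}

\subsection{Discussions}

The gain in the constant is not confined to equal sensitivities. For every profile, $\vartheta\le\frac\kappa2\sum_i\lambda_i/\sigma_i$. Suppose that we keep the proportions $\sigma_i\propto\lambda_i^{1/3}$ of \cite{mk}. Whenever the last two terms of \eqref{eq:gauss} are negligible, the total noise variance is at most \eqref{eq:mk} with $2$ replaced by $0.0405$. These terms can be small at realistic sizes. For equal sensitivities, $\epsilon=1$, $K=10^6$, $N=10^8$ and $\beta=N^{-2}$, the bound \eqref{eq:gauss} gives a constant below $0.054$.

There are three limitations. Our mechanisms need the records, and not only the value of the query. We have no efficient exact sampler for the envelope \eqref{eq:env}; sampling the nearby Gaussian instead does not give pure DP. Finally, Theorem~\ref{thm:main} keeps the task fixed as $K$ grows, and it gives the constant in variational form. For the cube in Theorem~\ref{thm:const}, we have bounded the constant but not evaluated it.

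\section{Conclusions and future directions}\label{sec:conc}

When many tasks are solved on the same individuals, the cost of pure DP equals an information cost of a single task. Independent randomization of the coordinates attains this cost after an exponentially small correction. For Euclidean sums, the optimal randomization is Gaussian even with $\delta=0$. For unequal sensitivities, the rule that the costs of the coordinates add up can lose an unbounded factor.

The main open problem is to attain \eqref{eq:gauss} in polynomial time. It would also be useful to extend Theorem~\ref{thm:main} to adaptively chosen tasks, which arise in private gradient descent.

\appendix[Deferred Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $J$ be the set of differing rows. Compute $\pi_R$, $x_{R,i}$, $w_{R,i}$ and $p_i$ from $\D'$. Given $R$, put $A=\{k:j_k\in J\}$ and
\[
v_{R,i}=W_{\pi_R,A}\big(\cdot\,|\,(x_{R,i})_{A^c}\big).
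\]
The entries of $\pi_R$ are multiples of $1/K$, and the rows $j_k$ with $k\notin A$ are common to both datasets. So $(v_{R,i})_i$ is an atom of both.

Since $\pi_R$ is the empirical distribution of the $x_{R,i}$, inequality \eqref{eq:kl} says that
\[
\sum_i\KL(w_{R,i}\,\|\,v_{R,i})\le KI_0|A|/m .
\]
Put $\bar q_i=\E_Rv_{R,i}$. As $\E|A|=tm$, the joint convexity of relative entropy gives $\sum_i\KL(p_i\|\bar q_i)\le KI_0t$.

Draw $T$ independent copies of $R$, the same copies for all $i$, and let $q_i$ be the average of the corresponding $v_{R,i}$. Each $q_i(y)$ has mean $\bar q_i(y)$ and variance at most $1/T$, and it is at least $\gamma$. The second derivative of $-\log$ is at most $\gamma^{-2}$ on $[\gamma,1]$. Hence
\[
\E[-\log q_i(y)]\le-\log\bar q_i(y)+1/(\gamma^2T).
\]
So $\sum_i\KL(p_i\|q_i)$ satisfies the stated bound in expectation, and therefore for some outcome of the draws.
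\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Primes refer to $\D'$, and all distributions with index $i$ are evaluated at $z_i$. Let $J$ be the set of differing rows, and let $n_R$ be the number of entries of $R$ that lie in $J$. It is binomial with parameters $m$ and $t$.

If $n_R=0$, then $w'_{R,i}=w_{R,i}$. Hence $|p_i'-p_i|\le mt$, and
\[
\log(p_i'/p_i)\le(p_i'-p_i)/p_i\le mt/\gamma .
\]
Summing over $i$ gives the first bound.

For the second, note that $\E[n_Rw_{R,i}]=\frac mN\sum_{j\in J}\psi_{j,i}$, and similarly for $\D'$. Also, $0\le n_R-\one\{n_R\ge1\}\le\binom{n_R}2$, and the last quantity has mean at most $m^2t^2/2$. Therefore
\begin{align*}
p_i'-p_i&=\E\big[\one\{n_R\ge1\}(w'_{R,i}-w_{R,i})\big]\\
&\le\frac mN\sum_{j\in J}(\psi'_{j,i}-\psi_{j,i})+\frac{m^2t^2}2 .
\end{align*}
Divide by $p_i$, and use $|\psi'_{j,i}/p_i-\psi'_{j,i}/p_i'|\le mt/\gamma^2$. This gives
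\[
\log\frac{p_i'}{p_i}\le\frac mN\sum_{j\in J}\Big(\frac{\psi'_{j,i}}{p_i'}-\frac{\psi_{j,i}}{p_i}\Big)+\frac{2m^2t^2}{\gamma^2}.
\]
On summing over $i$, the first term becomes $\frac mN\sum_{j\in J}[S_j(z|\D')-S_j(z|\D)]$. Since $|J|=tN$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Choose any intervals $I_i=[c_i-h_i,c_i+h_i)$, and put $p_i=\PP\{E_i\in I_i\}$. Let $A_s$ be the set of $x$ with $x_i\ge c_i-h_i$ when $s_i=1$ and $x_i<c_i+h_i$ when $s_i=-1$. The translates $A_s+s\odot h$ are disjoint orthants with corner $c$. A point $x$ belongs to exactly $2^{|\{i:x_i\in I_i\}|}$ of the sets $A_s$. By Jensen's inequality and the hypothesis,
\[
2^{\sum_ip_i}\le\sum_s\PP\{E\in A_s\}\le e^{1/4}+\tfrac1{10}<\sqrt2 .
\]
Thus $\sum_ip_i\le1/2$ for every choice of the intervals.

Let $e_i^2=\E E_i^2$, which we may assume to be finite. It is positive, since otherwise we could make $p_i=1$. By Chebyshev's inequality, $|E_i|<2e_i$ with probability at least $3/4$. So $I_i$ can be chosen with $p_i\ge3/(4\lceil2e_i/h_i\rceil)$. As $p_i\le1/2$, this forces $2e_i/h_i>1$, and hence $p_i\ge3h_i/(16e_i)$. It follows that $\sum_ih_i/e_i\le8/3$. H\"older's inequality gives
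\[
\Big(\sum_ih_i^{2/3}\Big)^3\le\Big(\sum_i\frac{h_i}{e_i}\Big)^2\sum_ie_i^2\le\frac{64}9\,\E\|E\|^2 .\qedhere
\]
\end{proof}

\end{document}
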